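\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,bm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\O{\Omega}
\def\R{\mathbb{R}}
\def\bz{\bm{\zeta}}
\def\bn{\mathbf{n}}
\def\be{\mathbf{e}}
\def\cT{\mathcal{T}}
\def\cP{\mathcal{P}}
\def\cE{\mathcal{E}}
\def\eps{\varepsilon}
\def\aar{a^{\mathrm{ar}}}

\begin{document}

\title[DG for optimal control below the penalty threshold]{Discontinuous Galerkin Discretizations of an Elliptic Optimal Control Problem below the Penalty Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the piecewise linear symmetric interior penalty discretization of an elliptic distributed control problem on a convex domain, with an arbitrary real penalty parameter $\sigma$. On uniformly refined planar meshes, the discrete states and controls converge in $L_2$ for all data if and only if $\sigma$ avoids an explicit finite set of negative numbers. In particular every $\sigma\ge0$ is admissible, although on the same meshes the discretization of the Poisson equation is unstable for a residual set of small positive $\sigma$. On general quasi-uniform meshes of size $h_k\approx2^{-k}$ in two or three dimensions, $L_2$ convergence holds outside a set of penalties of Hausdorff dimension zero. Every $\sigma\ne0$ is exceptional for some domain and some such sequence of meshes.
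\end{abstract}

\maketitle

\section{Introduction}

Let $\O\subset\R^n$ ($n=2,3$) be a bounded convex polygon or polyhedron. Given $y_d\in L_2(\O)$ and $\beta>0$, we look for the pair $(\bar y,\bar u)\in H^1_0(\O)\times L_2(\O)$ that minimizes
\begin{equation}\label{eq:ocp}
\frac12\|y-y_d\|^2+\frac\beta2\|u\|^2\quad\text{subject to}\quad Ly:=-\Delta y+\bz\cdot\nabla y+\gamma y=u.
\end{equation}
Here $\|\cdot\|$ and $(\cdot,\cdot)$ are the norm and inner product of $L_2(\O)$. We assume $\bz\in[W^{1,\infty}(\O)]^n$, $\gamma\in L_\infty(\O)$ and $\gamma-\frac12\nabla\cdot\bz\ge0$. With $\eps=\beta^{1/2}$ and $\bar w=\eps\bar u$, the optimality conditions \cite{Tro} take the balanced form
\begin{equation}\label{eq:os}
\eps L\bar y=\bar w,\qquad \bar y+\eps L^*\bar w=y_d,\qquad \bar y,\bar w\in H^1_0(\O),
\end{equation}
where $L^*v=-\Delta v-\nabla\cdot(\bz v)+\gamma v$.

Liu \cite{Liu} discretizes \eqref{eq:os} by a piecewise linear discontinuous Galerkin (DG) method, with the symmetric interior penalty (SIP) form for the diffusion and centered fluxes for the convection. That paper proves error estimates and multigrid convergence on uniformly refined meshes, provided the penalty parameter $\sigma$ is large enough to make the SIP form coercive. The discrete optimality system, however, is uniquely solvable for every real $\sigma$, even when the discrete state equation is singular. It is therefore natural to ask: \emph{for which penalty parameters do the discrete optimal states and controls converge?}

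We obtain the following answers. Convergence is meant in $L_2$, and the penalty weight of an edge $e$ is $\sigma/|e|$.
\begin{enumerate}
\item On the uniform refinements of a planar triangulation $\cT_0$, the method converges for all $y_d$ if and only if
\begin{equation}\label{eq:poly}
\sigma^2+2\omega_T\sigma+3\ne0\qquad\forall\,T\in\cT_0,
\end{equation}
where $\omega_T$ is the sum of the cotangents of the angles of $T$ (Theorem~\ref{thm:uniform}). All roots are negative, so there is no positive threshold. For right isosceles triangles only $\sigma=-1$ and $\sigma=-3$ are excluded.
\item This does not come from stability of the state equation. On the same meshes, for $L=-\Delta$ and each $\sigma$ in a residual subset of an interval $(0,\sigma_*)$, the SIP solutions of $Ly=f$ are unbounded for some $f\in L_2(\O)$ (Theorem~\ref{thm:state}).
\item On any shape regular, quasi-uniform sequence of meshes with $h_k\approx2^{-k}$, for $n=2,3$, the method converges outside a set of penalties of Hausdorff dimension zero (Theorem~\ref{thm:general}).
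\item Every $\sigma\neq0$ is exceptional for some convex polygon and some such sequence of meshes (Theorem~\ref{thm:fail}).
\end{enumerate}

The analyses of DG methods for optimal control that we know, for example \cite{CGN,Liu,LTZ}, start from a stable discretization of the state equation. For the state equation itself, coercivity thresholds and experiments below them can be found in \cite{ER}. The value $\sigma=0$ is treated in \cite{BEMS} for degrees at least two in one dimension. It is treated in \cite{BuS} for linear elements, with a particular weak imposition of the boundary condition and sufficiently regular meshes and data. We do not know of an earlier result that determines the admissible penalties for the control problem.

Several of our tools are borrowed. The stability identity of Section~\ref{sec:discrete} is elementary and expresses coercivity in a discrete graph norm, which is also used in \cite{LTZ}. The way we use it parallels the relation between graph and resolvent convergence \cite{RS}. Averaging over $\sigma$ is a finite dimensional form of spectral averaging for random Schr\"odinger operators \cite{CH,SW}. The splitting behind \eqref{eq:split} is from \cite{AZ,BuS}. Correctors and oscillating test functions come from homogenization \cite{BLP,MT}, and the pairing of triangles in Lemma~\ref{lem:pi} comes from superconvergence theory \cite{OR}.

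Sections~\ref{sec:cont} and~\ref{sec:discrete} treat the continuous and discrete problems. We solve the cell problems in Section~\ref{sec:cell} and derive approximation properties from them in Section~\ref{sec:approx}. The main theorems are in Section~\ref{sec:conv}, and Section~\ref{sec:end} lists what remains open. Two longer proofs are deferred to the appendices.

We write $X\lesssim Y$ for $X\le CY$, and $X\approx Y$ if also $Y\lesssim X$. The constant may depend on $\O$, $\bz$, $\gamma$ and the regularity constants of the meshes. Unless stated otherwise, it is independent of the mesh level, $y_d$, $\beta$ and $\sigma$.

\section{Continuous Problem}\label{sec:cont}

Let $V=H^2(\O)\cap H^1_0(\O)$. The bilinear form $a(\cdot,\cdot)$ of $L$ is coercive on $H^1_0(\O)$. Since $\O$ is convex, $L$ and $L^*$ are isomorphisms from $V$ onto $L_2(\O)$ \cite{Gri}.

\begin{lemma}\label{lem:cont}
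The solution of \eqref{eq:os} belongs to $V\times V$, and
\begin{equation}\label{eq:reg}
\|\bar y\|^2+\|\bar w\|^2+\eps^2\|L\bar y\|^2+\eps^2\|L^*\bar w\|^2=\|y_d\|^2.
\end{equation}
As $y_d$ runs through $L_2(\O)$, $\bar w$ runs through $V$ and $\bar y$ through a dense subspace of $V$.
\end{lemma}

\begin{proof}
The mixed terms cancel in $\|\eps L\bar y-\bar w\|^2+\|\bar y+\eps L^*\bar w\|^2$, which gives \eqref{eq:reg}. Any $w\in V$ and $y=\eps^{-1}L^{-1}w$ solve \eqref{eq:os} with $y_d=y+\eps L^*w$. Finally, $L^{-1}V$ is dense in $V$ because $V$ is dense in $L_2(\O)$.
\end{proof}

\section{Discrete Problem}\label{sec:discrete}

Throughout, $\cT_k$ ($k\ge0$) is a shape regular, quasi-uniform sequence of conforming simplicial meshes of $\O$ with mesh sizes $h=h_k\approx2^{-k}$. The meshes need not be nested. We call them \emph{uniformly refined} if $n=2$ and $\cT_k$ is obtained by joining the edge midpoints of each triangle of $\cT_{k-1}$.

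Let $V_k$ be the space of discontinuous piecewise linear functions and $V_k^c=V_k\cap H^1_0(\O)$. Let $V_k^\perp$ be the $L_2$-orthogonal complement of $V_k^c$ in $V_k$. We denote by $Q$ the $L_2$ projection onto $V_k$, by $I$ the continuous piecewise linear nodal interpolant, and by $x_T$ the barycenter of $T$.

Each edge (face) $e\in\cE_k$ has diameter $h_e$ and a unit normal $\bn$. On an interior edge, $\bn$ points from $T^+$ to $T^-$, $[v]=v^+-v^-$ and $\{v\}=(v^++v^-)/2$. On $\partial\O$, $\bn$ points outward and $[v]=\{v\}=v$. The set $\cE_k^-$ consists of the interior edges and the boundary edges on which $\bz\cdot\bn<0$.

\subsection{Discontinuous Galerkin methods}
For $\sigma\in\R$ let $a_\sigma=s_\sigma+\aar$, where
\begin{align*}
s_\sigma(v,z)&=\sum_{T\in\cT_k}(\nabla v,\nabla z)_T-\sum_{e\in\cE_k}\big((\{\partial_\bn v\},[z])_e+([v],\{\partial_\bn z\})_e\big)+\sigma j(v,z),\\
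j(v,z)&=\sum_{e\in\cE_k}h_e^{-1}([v],[z])_e,\\
\aar(v,z)&=\sum_{T\in\cT_k}(\bz\cdot\nabla v+\gamma v,z)_T-\sum_{e\in\cE_k^-}(\bn\cdot\bz\,[v],\{z\})_e.
\end{align*}
Define $A_\sigma=A_{k,\sigma}:V_k\to V_k$ by $(A_\sigma v,z)=a_\sigma(v,z)$, and let $A_\sigma^t$ be its $L_2$ adjoint. The discrete solution $(y_k,u_k)\in V_k\times V_k$ minimizes the functional in \eqref{eq:ocp} subject to $A_\sigma y=u$. This problem is strictly convex, so it has a unique solution for every $\sigma$. With $w_k=\eps u_k$, the solution is characterized by
\begin{equation}\label{eq:dos}
\eps A_\sigma y_k=w_k,\qquad y_k+\eps A_\sigma^tw_k=Qy_d.
\end{equation}
This is the scheme of \cite{Liu}, whose unknowns are $\beta^{1/4}(-w_k,y_k)$. We measure the error by
\[
E_k(\sigma)=\big(\|\bar y-y_k\|^2+\beta\|\bar u-u_k\|^2\big)^{1/2}.
\]

The DG energy norm is given by
\[
\|v\|_{1,k}^2=\|v\|^2+\sum_T\|\nabla v\|_{L_2(T)}^2+j(v,v)+\sum_eh_e\|\{\partial_\bn v\}\|_{L_2(e)}^2.
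\]
The following standard facts \cite{ABCM,BS,Liu} do not require coercivity:
\begin{alignat}{2}
&a_\sigma(v,z)=(Lv,z),\quad a_\sigma(z,v)=(z,L^*v)&\qquad&\forall v\in V,\ z\in V_k,\label{eq:consist}\\
&|a_\sigma(v,z)|\lesssim(1+|\sigma|)\|v\|_{1,k}\|z\|_{1,k}&&\forall v,z\in H^2(\O)+V_k,\label{eq:bounded}\\
&\|z\|_{1,k}\lesssim h^{-1}\|z\|&&\forall z\in V_k,\label{eq:inverse}\\
&\|v-Iv\|+h\|v-Iv\|_{1,k}\lesssim h^2\|v\|_{H^2(\O)}&&\forall v\in H^2(\O).\label{eq:interp}
\end{alignat}
Averaging at the vertices \cite{KP} shows that every $z\in V_k$ is within $L_2$ distance $Ch\,j(z,z)^{1/2}$ of $V_k^c$. Hence
\begin{equation}\label{eq:oswald}
\|z\|^2\lesssim h^2j(z,z)\qquad\forall z\in V_k^\perp.
\end{equation}

\subsection{Stability}

\begin{lemma}\label{lem:stab}
For all $\sigma\in\R$ and $v_1,v_2\in V_k$,
\[
E_k(\sigma)\le2\|\bar y-v_1\|+2\|\bar w-v_2\|+\eps\|QL\bar y-A_\sigma v_1\|+\eps\|QL^*\bar w-A_\sigma^tv_2\|.
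\]
\end{lemma}

\begin{proof}
As in Lemma~\ref{lem:cont}, for $y,w\in V_k$ we have
\[
\|\eps A_\sigma y-w\|^2+\|y+\eps A_\sigma^tw\|^2=\|y\|^2+\|w\|^2+\eps^2\|A_\sigma y\|^2+\eps^2\|A_\sigma^tw\|^2.
\]
Take $y=y_k-v_1$ and $w=w_k-v_2$. By \eqref{eq:os} and \eqref{eq:dos},
\begin{align*}
\eps A_\sigma y-w&=Q(v_2-\bar w)+\eps(QL\bar y-A_\sigma v_1),\\
y+\eps A^t_\sigma w&=Q(\bar y-v_1)+\eps(QL^*\bar w-A^t_\sigma v_2).
\end{align*}
The triangle inequality completes the proof.
\end{proof}

For $v\in V$, define the Ritz projections $Rv,R^*v\in V_k^c$ by $a(v-Rv,z)=0$ and $a(z,v-R^*v)=0$ for all $z\in V_k^c$.

\begin{lemma}\label{lem:ritz}
For $v\in V$, the residual $\rho=QLv-A_\sigma Rv$ is independent of $\sigma$ and belongs to $V_k^\perp$. Moreover $\|\rho\|+h^{-2}\|v-Rv\|\lesssim\|Lv\|$. The same holds with $L^*$, $A^t_\sigma$ and $R^*$.
\end{lemma}

\begin{proof}
Since $v-Rv$ has no jumps, $(\rho,z)=a_0(v-Rv,z)$ for $z\in V_k$, and this vanishes on $V_k^c$. Now use \eqref{eq:bounded}, \eqref{eq:inverse} and the conforming estimate $\|v-Rv\|+h\|v-Rv\|_{1,k}\lesssim h^2\|Lv\|$ \cite{BS}.
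\end{proof}

\begin{remark}
Linear elements are the critical case, because the residual in Lemma~\ref{lem:ritz} is bounded but need not be small. For degree two or more, the residual of the nodal interpolant of $v$ is bounded both by $C_\sigma\|v\|_{H^2(\O)}$ and by $C_\sigma h\|v\|_{H^3(\O)}$. Lemma~\ref{lem:stab} and density then give convergence for every $\sigma$.
\end{remark}

\subsection{Averaging over the penalty parameter}
Write $A_\sigma=S+\sigma J+B$, where $S$ represents $s_0(v,z)+(\gamma v,z)$, $J$ represents $j$, and $B$ represents the convection terms. The operators $S$ and $J$ are symmetric, $J\ge0$ and $\ker J=V_k^c$. Inverse estimates give
\[
\|J\|\lesssim h^{-2},\qquad\|B\|\lesssim\|\bz\|_\infty h^{-1}.
\]
We denote by $J^{-1}$ the inverse of $J$ on $V_k^\perp$. In the next lemma the spaces are complexified.

\begin{lemma}\label{lem:sum}
For $\kappa>0$ and $\rho\in V_k^\perp$,
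\[
\int_\R\|(S+\sigma J+i\kappa)^{-1}\rho\|^2\,d\sigma=\frac\pi\kappa\,(J^{-1}\rho,\rho).
\]
\end{lemma}

\begin{proof}
Let $M(\sigma)=S+\sigma J+i\kappa$. If $\operatorname{Im}\sigma\ge0$, then $\operatorname{Im}(M(\sigma)z,z)\ge\kappa\|z\|^2$. Hence the rational function $F(\sigma)=(M(\sigma)^{-1}\rho,\rho)$ has no pole in the closed upper half plane. For real $\sigma$ we have $\operatorname{Im}F(\sigma)=-\kappa\|M(\sigma)^{-1}\rho\|^2$.

With respect to $V_k^c\oplus V_k^\perp$, only the second diagonal block of $M(\sigma)$ depends on $\sigma$, and the first is invertible. The Schur complement on $V_k^\perp$ is therefore $\sigma J$ plus a constant operator, and
\[
F(\sigma)=\sigma^{-1}(J^{-1}\rho,\rho)+O(|\sigma|^{-2})\qquad(|\sigma|\to\infty).
\]
Cauchy's theorem on large half discs gives $\int_{-r}^rF\,d\sigma\to-i\pi(J^{-1}\rho,\rho)$ as $r\to\infty$. Take imaginary parts.
\end{proof}

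The natural scale for the penalty parameter is
\[
\tau_k=\beta^{-1/2}h_k^2+\|\bz\|_\infty h_k.
\]

\begin{lemma}\label{lem:avg}
For each real $\rho\in V_k^\perp$ there are continuous maps $d:\R\to V_k$ and $G:\R\to[0,\infty)$ such that
\begin{gather}
\|d(\sigma)\|+\|\rho-\eps A_\sigma d(\sigma)\|+\|\rho-\eps A^t_\sigma d(\sigma)\|\lesssim G(\sigma),\label{eq:G1}\\
\int_\R G^2\,d\sigma\lesssim\tau_k\|\rho\|^2,\qquad G(\sigma)\lesssim G(\sigma')\quad\text{if }|\sigma-\sigma'|\le\tau_k.\label{eq:G2}
\end{gather}
\end{lemma}

\begin{proof}
Take $\kappa=\tau_kh^{-2}=\eps^{-1}+\|\bz\|_\infty h^{-1}$. Put $z=M(\sigma)^{-1}\rho$, $G=\kappa\|z\|$ and $d=\eps^{-1}\operatorname{Re}z$. Then $\|d\|\le G$ and
\[
\eps A_\sigma d-\rho=\kappa\operatorname{Im}z+B\operatorname{Re}z.
\]
The same identity holds with $A^t_\sigma$ and $B^t$, which proves \eqref{eq:G1}. The integral bound follows from Lemma~\ref{lem:sum} and \eqref{eq:oswald}. The last assertion follows from
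\[
M(\sigma)^{-1}=\big(\mathrm{Id}+(\sigma'-\sigma)M(\sigma)^{-1}J\big)M(\sigma')^{-1},\qquad\|M(\sigma)^{-1}J\|\lesssim\tau_k^{-1}.\qedhere
\]
\end{proof}

\section{Cell Problems}\label{sec:cell}

In this section $n=2$. A \emph{periodic mesh} is a locally finite conforming triangulation $\cP$ of $\R^2$ that is invariant under a lattice $\Lambda$ and under $x\mapsto-x$. Let $Y$ be a period cell, and let $V_\#$ be the space of $\Lambda$-periodic discontinuous piecewise linear functions. By a \emph{test function} we mean a compactly supported discontinuous piecewise linear function.

The form $s_\sigma$ makes sense on $\cP$ when one argument is a test function. It is invariant under translations and dilations of the mesh. For two periodic arguments we define $s^\#_\sigma$ and $j^\#$ by summing over triangles and edges modulo $\Lambda$. If $\phi$ is periodic and $\theta$ is a test function, then
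\begin{equation}\label{eq:per}
s_\sigma(\phi,\theta)=s_\sigma^\#\Big(\phi,\sum_{\lambda\in\Lambda}\theta(\cdot+\lambda)\Big).
\end{equation}
Even and odd functions are orthogonal with respect to $s_\sigma^\#$.

Every $\phi\in V_\#$ splits uniquely as $\phi'+\phi''$, where $[\phi']$ and $\{\phi''\}$ vanish at all edge midpoints. Normal derivatives are constant on edges, so Green's formula gives $\sum_e(\{\partial_\bn\phi\},[\phi])_e=(\nabla\phi,\nabla\phi'')_Y$, with elementwise gradients. Consequently
\begin{equation}\label{eq:split}
s_\sigma^\#(\phi,\phi)=\|\nabla\phi'\|^2_{L_2(Y)}-\|\nabla\phi''\|^2_{L_2(Y)}+\sigma j^\#(\phi,\phi).
\end{equation}

For a symmetric matrix $H$ let $q_H(x)=\frac12x\cdot Hx$. The interpolation error $\eta_H=q_H-Iq_H$ is continuous, periodic and even. By Green's formula,
\begin{equation}\label{eq:b}
b(H,\phi):=s^\#_\sigma(\eta_H,\phi)=-\operatorname{tr}H\int_Y\phi\,dx-\sum_{e\bmod\Lambda}([\partial_\bn Iq_H],\{\phi\})_e
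\end{equation}
for $\phi\in V_\#$. This quantity is independent of $\sigma$ and vanishes when $\phi$ is constant.

\begin{definition}\label{def:res}
The number $\sigma$ is \emph{resonant} for $\cP$ if $s_\sigma^\#$ is nondegenerate on the odd functions in $V_\#$, and its kernel in $V_\#$ contains an even function $\phi$ with $b(\cdot,\phi)\not\equiv0$.
\end{definition}

Given a triangle $T$, let $\cP_T$ be the mesh generated from $T$ by repeated half-turns about edge midpoints, with the origin at one of these midpoints. It has two triangles per cell, and all these half-turns agree modulo $\Lambda$. Let $\be_1,\be_2,\be_3$ be the edge vectors of $T$, oriented so that their sum is zero, and let $m_i$ be the edge midpoints. With indices modulo $3$, put
\begin{align*}
D_T(\sigma)&=2|T|\,\mathrm{Id}+\frac\sigma3\sum_{i=1}^3\be_i\be_i^t,\\
f_T(H)&=-\frac1{2|T|}\sum_{i=1}^3|\be_i|^2(\be_{i+1}\cdot H\be_{i+2})(m_i-x_T).
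\end{align*}
The positive definite matrix $\sum_i\be_i\be_i^t$ has trace $4|T|\omega_T$ by the law of cosines, and determinant $12|T|^2$ by the Cauchy--Binet formula. Hence
\begin{equation}\label{eq:det}
\det D_T(\sigma)=\tfrac43|T|^2(\sigma^2+2\omega_T\sigma+3),
\end{equation}
and the roots of this polynomial are real and negative.

\begin{lemma}\label{lem:cell}
The roots of \eqref{eq:det} are resonant for $\cP_T$. For any other $\sigma$, define $\chi_H$ on each triangle $T'\in\cP_T$ to be
\begin{equation}\label{eq:chi}
\chi_{T',H}(x)=(x-x_{T'})\cdot D_{T'}(\sigma)^{-1}f_{T'}(H).
\end{equation}
Then $\chi_H$ is periodic and even, and $s_\sigma(\eta_H-\chi_H,\theta)=0$ for all test functions $\theta$.
\end{lemma}

\begin{proof}
An even $\phi\in V_\#$ is determined by its restriction $c+g\cdot(x-x_T)$ to $T$, which is arbitrary. On the neighbors of $T$ its gradient is $-g$. Thus $\{\nabla\phi\}=0$ on all edges, and the jump at $m_i+t\be_i$ is $\pm2t\,g\cdot\be_i$. It follows that
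\[
s^\#_\sigma(\phi,\phi)=g\cdot D_T(\sigma)g.
\]

Consider the neighbor of $T$ across the $i$th edge. At its opposite vertex, $q_H$ exceeds the affine extension of $Iq_H|_T$ by $-\be_{i+1}\cdot H\be_{i+2}$. On that edge we therefore have $[\partial_\bn Iq_H]=(\be_{i+1}\cdot H\be_{i+2})|\be_i|/(2|T|)$. Applying \eqref{eq:b} to $\phi-c$ gives
\[
b(H,\phi)=g\cdot f_T(H).
\]

A half-turn preserves $D_T$ and changes the sign of $f_T$, so $\chi_H$ is periodic and even. By the two displayed formulas, $s^\#_\sigma(\eta_H-\chi_H,\cdot)$ vanishes on even functions. It vanishes on odd functions by parity, and \eqref{eq:per} gives the second assertion.

Now let $\sigma$ be a root and take $0\ne g\in\ker D_T(\sigma)$. The corresponding even function $\phi$ lies in the kernel of $s_\sigma^\#$. If the three numbers $\be_{i+1}\cdot H\be_{i+2}$ vanish, then so do the numbers $\be_i\cdot H\be_i$, and $H=0$. These three numbers can therefore be prescribed arbitrarily. Since the vectors $m_i-x_T$ span $\R^2$, we conclude that $b(\cdot,\phi)\not\equiv0$.

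Finally, an odd function $\psi$ satisfies $\psi=\psi''$. Since $\sigma<0$, \eqref{eq:split} shows that $s_\sigma^\#$ is negative definite on the odd functions.
\end{proof}

Positive resonances do occur on other meshes. The following lemma is proved in Appendix~\ref{app:strip}.

\begin{lemma}\label{lem:strip}
Divide $\R^2$ into horizontal strips of alternating heights $\ell_1$ and $\ell_2$. Place vertices on successive horizontal lines alternately at the abscissae $\mathbb Z$ and $\mathbb Z+\frac12$, and fill each strip with isosceles triangles of base $1$. For every $\sigma>0$ there are $\ell_1,\ell_2>0$ such that $\sigma$ is resonant for this mesh.
\end{lemma}

\section{Approximation Properties}\label{sec:approx}

\subsection{A corrected interpolation operator}
Let the meshes be uniformly refined, and let
\[
\Sigma=\{\sigma\in\R:\ \sigma^2+2\omega_T\sigma+3=0\text{ for some }T\in\cT_0\}\subset(-\infty,0).
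\]
Each triangle of $\cT_k$ is similar to one of $\cT_0$. For $\sigma\notin\Sigma$ and $v\in H^2(\O)$ we can therefore define $\Pi_\sigma v\in V_k$ by
\[
\Pi_\sigma v|_T=Iv|_T+\chi_{T,H_T},\qquad H_T=\frac1{|T|}\int_TD^2v\,dx.
\]
Diagonalizing the matrices $D_T(\sigma)$ shows that
\begin{equation}\label{eq:rational}
\Pi_\sigma v=Iv+\sum_{s\in\Sigma}\frac{z_s}{\sigma-s},
\end{equation}
with $z_s\in V_k$ independent of $\sigma$. We measure smoothness by
\[
\vartheta_k(v)=\inf_{\tilde v\in H^3(\O)}\big(\|v-\tilde v\|_{H^2(\O)}+h_k^{1/2}\|\tilde v\|_{H^3(\O)}\big).
\]
By density, $\vartheta_k(v)\to0$ for every $v\in H^2(\O)$. Also $h^{1/2}\|v\|_{H^2(\O)}\lesssim\vartheta_k(v)$.

\begin{lemma}\label{lem:pi}
Let $K\subset\R\setminus\Sigma$ be compact, $\sigma\in K$, $v\in H^2(\O)$ and $\eta=v-\Pi_\sigma v$. With constants that also depend on $K$ and $\cT_0$,
\begin{alignat}{2}
\|\eta\|+h\|\eta\|_{1,k}&\lesssim h^2\|v\|_{H^2(\O)},\label{eq:pi1}\\
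|a_\sigma(\eta,z)|+|a_\sigma(z,\eta)|&\lesssim\vartheta_k(v)\|z\|&\qquad&\forall z\in V_k,\label{eq:pi2}\\
|a_\sigma(\eta,z)|+|a_\sigma(z,\eta)|&\lesssim h\,\vartheta_k(v)\|z\|_{H^1(\O)}&&\forall z\in V_k^c.\label{eq:pi3}
\end{alignat}
\end{lemma}

\begin{proof}
By scaling, $|\nabla\chi_{T,H}|\lesssim h|H|$. Hence $|\eta|_{H^m(T)}\lesssim h^{2-m}|v|_{H^2(T)}$ for $m=0,1,2$, which gives \eqref{eq:pi1}. By \eqref{eq:bounded} and \eqref{eq:inverse}, the other two estimates hold with $\|v\|_{H^2(\O)}$ in place of $\vartheta_k(v)$. Since $\eta$ is linear in $v$, it remains to prove them for $v\in H^3(\O)$ with $h^{1/2}\|v\|_{H^3(\O)}$ in place of $\vartheta_k(v)$.

Elementwise integration by parts gives
\[
\aar(\eta,z)=\sum_T(\eta,\gamma z-\nabla\cdot(\bz z))_T+\sum_e(\bn\cdot\bz\,\{\eta\},[z])_e,
\]
where $e$ runs over the interior edges and the boundary edges outside $\cE_k^-$. This formula, the definition of $\aar$ and the trace inequality yield
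\[
|\aar(\eta,z)|+|\aar(z,\eta)|\lesssim h^2\|v\|_{H^2(\O)}\|z\|_{1,k}.
\]
So we only need to consider the symmetric form $s_\sigma$.

Let $P_T$ be the union of $T$ and its edge neighbors. Call $T$ \emph{regular} if none of its edges lies in an edge of $\cT_0$. In that case the mesh on $P_T$ is part of $\cP_T$. Let $\Gamma$ be the set of points of $\O$ within distance $3h$ of the edges of $\cT_0$. The trace theorem on segments parallel to these edges gives
\begin{equation}\label{eq:layer}
|v|_{H^2(\Gamma)}\lesssim h^{1/2}\|v\|_{H^3(\O)}.
\end{equation}

For every $T$ we have $|s_\sigma(\eta,z1_T)|\lesssim|v|_{H^2(P_T)}\|z\|_{L_2(T)}$. If $T$ is regular and $v$ is quadratic on $P_T$, the left side vanishes by Lemma~\ref{lem:cell}. For regular $T$, the Bramble--Hilbert lemma thus improves the bound to $h|v|_{H^3(P_T)}\|z\|_{L_2(T)}$. Summing over $T$, and using \eqref{eq:layer} for the other triangles, we obtain \eqref{eq:pi2}.

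Now let $z\in V_k^c$. The divergence theorem gives
\[
s_\sigma(\eta,z)=\sum_T\mu_T\cdot\nabla z|_T,\qquad\mu_T=\sum_{e\subset\partial T,\ e\not\subset\partial\O}\bn_T\int_e\{\eta\}\,ds,
\]
where $\bn_T$ is the outer normal of $T$. We have $|\mu_T|\lesssim h^2|v|_{H^2(P_T)}$. Let $T,T'$ be adjacent regular triangles. If $v$ is quadratic, then $\eta$ is even about the midpoint of their common edge on $P_T\cup P_{T'}$, so $\mu_T+\mu_{T'}=0$. For general $v$, the Bramble--Hilbert lemma gives
\[
|\mu_T+\mu_{T'}|\lesssim h^3|v|_{H^3(P_T\cup P_{T'})}.
\]

In each triangle of $\cT_0$, choose unit vectors $t_1,t_2$ along two sides and write $\mu_T=\alpha_{T,1}t_1+\alpha_{T,2}t_2$. For fixed $i$, pair the regular triangles that share an edge parallel to $t_i$. Since $z$ is continuous, $t_i\cdot\nabla z$ has the same value on both members of a pair. The pair therefore contributes at most $C|\mu_T+\mu_{T'}|\,\big|\nabla z|_T\big|$ to $\sum_T\alpha_{T,i}\,t_i\cdot\nabla z|_T$. The patches of the unpaired triangles lie in $\Gamma$. Hence
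\[
|s_\sigma(\eta,z)|\lesssim\big(h^2|v|_{H^3(\O)}+h|v|_{H^2(\Gamma)}\big)\|\nabla z\|,
\]
and \eqref{eq:pi3} follows from \eqref{eq:layer}.
\end{proof}

\subsection{Failure of approximation at a resonance}

\begin{lemma}\label{lem:res}
Let $n=2$, let $\sigma$ be resonant for a periodic mesh $\cP$, and let $U\subset\O$ be open and nonempty. Suppose that $\cT_k$ coincides on $U$ with a translate of $t_k\cP$, where $t_k\approx h_k$. Then, for each $\beta>0$, we have $\liminf_kE_k(\sigma)>0$ for all $y_d$ outside a proper closed subspace of $L_2(\O)$.
\end{lemma}

\begin{proof}
Let $\phi$ be as in Definition~\ref{def:res}, and let $\psi\in C_c^\infty(U)$. Constants in this proof may depend on $\cP$, $\phi$, $\psi$, $\sigma$ and $\beta$.

\emph{Step 1: odd correctors.} For a test function $\theta$ supported in one triangle $T\in\cP$, and $m=1,2$, put
\begin{align*}
F_m(\theta)&=\sum_{T'\in\cP}(x_{T'}-x_T)_m\,s_\sigma(\theta,\phi1_{T'}),\\
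F_{2+m}(\theta)&=(\partial_m\theta,\phi)_T-\sum_e(\bn_m[\theta],\{\phi\})_e.
\end{align*}
Extend these functionals linearly. They are invariant under $\Lambda$, so they induce functionals on $V_\#$ through the periodization in \eqref{eq:per}. Since $\phi$ is even, they change sign under $\theta\mapsto\theta(-\,\cdot)$, so the induced functionals vanish on even functions. By nondegeneracy there are odd $\chi_l\in V_\#$ such that
\begin{equation}\label{eq:odd}
s_\sigma(\theta,\chi_l)+F_l(\theta)=0\qquad(1\le l\le4)
\end{equation}
for all test functions $\theta$.

\emph{Step 2: an oscillating function.} Write $t=t_k$, and let $x\mapsto\hat x$ be the translation and dilation that takes $\cT_k$ to $\cP$ on $U$. The functions
\[
(c_1,c_2,c_3,c_4)=(\partial_1\psi,\partial_2\psi,\zeta_1\psi,\zeta_2\psi)
\]
are Lipschitz continuous. For large $k$ define $v_k\in V_k$ by
\[
v_k(x)=\psi(x_T)\phi(\hat x)+t\sum_{l=1}^4c_l(x_T)\chi_l(\hat x),\qquad x\in T\in\cT_k.
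\]
The functions $v_k$ are uniformly bounded and supported in $U$.

Let $z(x)=\theta(\hat x)$ be supported in one triangle $T\subset U$, with $|z|\le1$. Under the dilation, the diffusion, convection and reaction terms scale with $1$, $t$ and $t^2$ respectively. Expanding the coefficients about $x_T$ gives
\[
a_\sigma(z,v_k)=\psi(x_T)s_\sigma(\theta,\phi)+t\sum_{l=1}^4c_l(x_T)\big(F_l(\theta)+s_\sigma(\theta,\chi_l)\big)+O(t^2).
\]
The first term vanishes by \eqref{eq:per} and the second by \eqref{eq:odd}. Summing over the triangles, we obtain
\begin{equation}\label{eq:vk}
|a_\sigma(z,v_k)|\lesssim\|z\|\qquad\forall z\in V_k.
\end{equation}

\emph{Step 3: the limit.} We claim that
\begin{equation}\label{eq:limit}
\lim_{k\to\infty}a_\sigma(v-Iv,v_k)=\frac1{|Y|}\int_U\psi\,b(D^2v,\phi)\,dx\qquad\forall v\in H^2(\O).
\end{equation}
By \eqref{eq:bounded}--\eqref{eq:interp}, the functionals on the left are uniformly bounded on $H^2(\O)$, so we may assume that $v$ is smooth. Then $\aar(v-Iv,v_k)=O(t)$, and Taylor's theorem gives
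\[
s_\sigma(v-Iv,v_k1_T)=t^2\psi(x_T)\,s_\sigma(\eta_{D^2v(x_T)},\phi1_{\hat T})+O(t^3).
\]
The number $s_\sigma(\eta_H,\phi1_{\hat T})$ depends only on the class of $\hat T$ modulo $\Lambda$, and its sum over the classes is $b(H,\phi)$. Thus \eqref{eq:limit} is a limit of Riemann sums.

\emph{Step 4: conclusion.} By \eqref{eq:consist} and \eqref{eq:dos},
\[
a_\sigma(\bar y-I\bar y,v_k)=(\bar u-u_k,v_k)+a_\sigma(y_k-I\bar y,v_k).
\]
It follows from \eqref{eq:vk} and \eqref{eq:limit} that
\[
\Big|\int_U\psi\,b(D^2\bar y,\phi)\,dx\Big|\lesssim\liminf_{k\to\infty}E_k(\sigma).
\]
If the right side is zero, then $b(D^2\bar y,\phi)=0$ almost everywhere in $U$, because $\psi$ is arbitrary. This equation defines a closed subspace of $V$. The subspace is proper, as one sees from a function that equals $q_H$ on a disc in $U$, where $b(H,\phi)\ne0$. By Lemma~\ref{lem:cont}, its preimage under $y_d\mapsto\bar y$ is a proper closed subspace of $L_2(\O)$.
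\end{proof}

\section{Convergence Analysis}\label{sec:conv}

\subsection{Uniformly refined meshes}
Put $\Theta_k=\vartheta_k(\bar y)+\vartheta_k(\bar w)$. Then $\Theta_k\to0$ for every $y_d\in L_2(\O)$, and $\Theta_k=O(h_k^{1/2})$ if $\bar y,\bar u\in H^3(\O)$.

\begin{theorem}\label{thm:uniform}
Let $n=2$, let the meshes be uniformly refined, and fix $\beta>0$. Then $E_k(\sigma)\to0$ for all $y_d\in L_2(\O)$ if and only if $\sigma\notin\Sigma$. In particular the method converges for every $\sigma\ge0$.

More precisely, if $\sigma\in\Sigma$, then $\liminf_kE_k(\sigma)>0$ for all $y_d$ outside a proper closed subspace. If $K\subset\R\setminus\Sigma$ is compact, then, with constants that also depend on $K$, $\cT_0$ and $\beta$,
\begin{equation}\label{eq:rates}
\sup_{\sigma\in K}E_k(\sigma)\lesssim\Theta_k,\qquad\int_KE_k(\sigma)^2\,d\sigma\lesssim\tau_k\Theta_k^2.
\end{equation}
If moreover $\bz=0$, then
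\begin{equation}\label{eq:energy}
\int_K\big(\|\bar y-y_k\|_{1,k}^2+\|\bar u-u_k\|_{1,k}^2\big)\,d\sigma\lesssim\Theta_k^2.
\end{equation}
\end{theorem}

\begin{proof}
Inside $T\in\cT_0$, the mesh $\cT_k$ is a translate of $2^{-k}\cP_T$. The assertion for $\sigma\in\Sigma$ therefore follows from Lemmas~\ref{lem:cell} and~\ref{lem:res}. For the first estimate in \eqref{eq:rates}, apply Lemma~\ref{lem:stab} with $v_1=\Pi_\sigma\bar y$ and $v_2=\Pi_\sigma\bar w$, and use \eqref{eq:consist}, \eqref{eq:pi1} and \eqref{eq:pi2}.

For the second estimate, let $N$ be the number of elements of $\Sigma$. We may enlarge $K$ so that it contains $0,1,\dots,N$. Define $c(\sigma)\in V_k^c$ by
\[
a(c(\sigma),z)=a_\sigma(\bar y-\Pi_\sigma\bar y,z)\qquad\forall z\in V_k^c,
\]
and put $\rho(\sigma)=\eps\big(QL\bar y-A_\sigma(\Pi_\sigma\bar y+c(\sigma))\big)$. Then $\rho(\sigma)\in V_k^\perp$. By \eqref{eq:pi3}, $\|c(\sigma)\|_{H^1(\O)}\lesssim h\Theta_k$. By \eqref{eq:pi2}, \eqref{eq:bounded} and \eqref{eq:inverse}, $\|\rho(\sigma)\|\lesssim\Theta_k$.

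Since $J$ vanishes on $V_k^c$, \eqref{eq:rational} shows that the components of $c(\sigma)$ and $\rho(\sigma)$ lie in the span of the functions $1$ and $(\sigma-s)^{-1}$, $s\in\Sigma$. The nodes $0,\dots,N$ are unisolvent for this span. If $p_0,\dots,p_N$ is the corresponding Lagrange basis, then
\[
\rho(\sigma)=\sum_{m=0}^Np_m(\sigma)\rho(m).
\]
Let $d_m$ and $G_m$ be given by Lemma~\ref{lem:avg} for $\rho(m)$, and take
\[
v_1=\Pi_\sigma\bar y+c(\sigma)+\sum_{m=0}^Np_m(\sigma)d_m(\sigma).
\]
Then, for $\sigma\in K$,
\[
\|\bar y-v_1\|+\eps\|QL\bar y-A_\sigma v_1\|\lesssim h\Theta_k+\sum_{m=0}^NG_m(\sigma).
\]
By \eqref{eq:G2}, the $L_2(K)$ norm of the right side is at most $C\tau_k^{1/2}\Theta_k$. The same construction for $\bar w$, $L^*$ and $A_\sigma^t$ provides $v_2$, and Lemma~\ref{lem:stab} completes the proof of \eqref{eq:rates}.

Finally, \eqref{eq:inverse} and \eqref{eq:interp} give $\|\bar y-y_k\|_{1,k}\lesssim h\|\bar y\|_{H^2(\O)}+h^{-1}E_k(\sigma)$, and likewise for $\bar u$. If $\bz=0$, then $\tau_k=\beta^{-1/2}h^2$, and \eqref{eq:energy} follows.
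\end{proof}

\begin{remark}
Suppose that $\bar y,\bar u\in H^3(\O)$. Then the $L_2$ error is $O(h^{1/2})$ for every $\sigma\notin\Sigma$. By \eqref{eq:rates}, the series $\sum_{k\ge1}E_k(\sigma)^2/(k^2\tau_kh_k)$ converges for almost every $\sigma$. For these $\sigma$ the $L_2$ error is $O(h|\log h|)$. If $\bz=0$, it is $O(h^{3/2}|\log h|)$, and the energy error is $O(h^{1/2}|\log h|)$.
\end{remark}

The next theorem shows that Theorem~\ref{thm:uniform} has no counterpart for the state equation. It is proved in Appendix~\ref{app:state}. A set is called residual if it contains a countable intersection of dense open sets.

\begin{theorem}\label{thm:state}
Let $n=2$, let the meshes be uniformly refined, and let $L=-\Delta$. There are $\sigma_*>0$ and a residual subset of $(0,\sigma_*)$ with the following property. For each $\sigma$ in this subset, all $A_{k,\sigma}$ are invertible, and $\sup_k\|A_{k,\sigma}^{-1}Qf\|=\infty$ for some $f\in L_2(\O)$.
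\end{theorem}

\subsection{General meshes}

\begin{theorem}\label{thm:general}
Let $n=2$ or $3$, and let $\cT_k$ be any sequence of meshes as in Section~\ref{sec:discrete}. For each $y_d$ and $\beta$ there are functions $G_k\ge0$ on $\R$ such that
\begin{equation}\label{eq:general}
E_k(\sigma)\lesssim\beta^{-1/2}h_k^2\|y_d\|+G_k(\sigma),\qquad\int_\R G_k^2\,d\sigma\lesssim\tau_k\|y_d\|^2,
\end{equation}
with constants independent of $\beta$ and $\sigma$. Moreover:
\begin{enumerate}
\item[(a)] For every $r>0$, the set $\{\sigma:G_k(\sigma)>r\|y_d\|\}$ is covered by at most $Cr^{-2}$ intervals of length $\tau_k$.
\item[(b)] For fixed $y_d$ and $\beta$, we have $E_k(\sigma)=o(k\tau_k^{1/2})$ for almost every $\sigma$.
\item[(c)] There is a set $\mathcal N\subset\R$ of Hausdorff dimension zero such that $E_k(\sigma)\to0$ for all $\sigma\notin\mathcal N$, all $y_d\in L_2(\O)$ and all $\beta>0$.
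\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ritz} and \eqref{eq:reg}, the residuals
\[
\rho_1=\eps(QL\bar y-A_\sigma R\bar y),\qquad\rho_2=\eps(QL^*\bar w-A^t_\sigma R^*\bar w)
\]
belong to $V_k^\perp$, are independent of $\sigma$, and have norms at most $C\|y_d\|$. Lemma~\ref{lem:avg} provides $d_1$, $d_2$ and two majorants, whose sum we call $G_k$. Lemma~\ref{lem:stab} with $v_1=R\bar y+d_1$ and $v_2=R^*\bar w+d_2$ gives \eqref{eq:general}.

(a) Partition $\R$ into intervals of length $\tau_k$. If $G_k>r\|y_d\|$ somewhere in one of them, then by \eqref{eq:G2} that interval contributes at least $C^{-1}r^2\tau_k\|y_d\|^2$ to $\int G_k^2\,d\sigma$. By \eqref{eq:general} there are at most $Cr^{-2}$ such intervals.

(b) The function $\sum_{k\ge1}G_k^2/(k^2\tau_k)$ is integrable, hence finite almost everywhere.

(c) First let $\beta=1$ and fix $y_d$. Consider the set of $\sigma$ for which $G_k(\sigma)>\|y_d\|/k$ for infinitely many $k$. It has Hausdorff dimension zero by (a), since $\sum_kk^2\tau_k^s<\infty$ for every $s>0$. Let $\mathcal N$ be the union of these sets over a countable dense set of data, and fix $\sigma\notin\mathcal N$. The maps $y_d\mapsto(y_k,w_k)$ are contractions by the identity in the proof of Lemma~\ref{lem:stab}. Hence $E_k(\sigma)\to0$ for $\beta=1$ and all $y_d$.

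To pass to other values of $\beta$, define for $v\in V$
\[
\delta_k(v)=\min_{z\in V_k}\big(\|v-z\|+\|QLv-A_\sigma z\|\big),
\]
and define $\delta_k^*$ in the same way with $L^*$ and $A_\sigma^t$. By Lemma~\ref{lem:ritz}, these seminorms are uniformly bounded on $V$. Taking $z=y_k$ and $z=w_k$ shows that $\delta_k(\bar y)\to0$ and $\delta_k^*(\bar w)\to0$ for all solutions with $\beta=1$. By the density statement in Lemma~\ref{lem:cont}, both seminorms tend to zero at every $v\in V$. They do not involve $\beta$, so Lemma~\ref{lem:stab} gives convergence for every $\beta$.
\end{proof}

\begin{remark}
For $\bz=0$ there is an exact identity. Let $(y_k^c,u_k^c)$ be the conforming Galerkin solution of \eqref{eq:ocp} in $V_k^c\times V_k^c$, and let $w_k^c=\eps u_k^c$. Its residuals
\[
r_1=w_k^c-\eps A_\sigma y_k^c,\qquad r_2=Qy_d-y_k^c-\eps A_\sigma w_k^c
\]
lie in $V_k^\perp$ and do not depend on $\sigma$. The function $d=(y_k-y_k^c)+i(w_k-w_k^c)$ solves $(\eps A_\sigma+i)d=r_1+ir_2$. Hence Lemma~\ref{lem:sum} gives
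\[
\int_\R\big(\|y_k-y_k^c\|^2+\beta\|u_k-u_k^c\|^2\big)\,d\sigma=\pi\beta^{-1/2}\big((J^{-1}r_1,r_1)+(J^{-1}r_2,r_2)\big).
\]
\end{remark}

The exceptional set in Theorem~\ref{thm:general} cannot be removed, even for positive penalties.

\begin{theorem}\label{thm:fail}
For every $\sigma\ne0$ there are a convex polygon $\O$ and a sequence of meshes as in Section~\ref{sec:discrete} with the following property. For all $\bz$, $\gamma$ and $\beta$ as in \eqref{eq:ocp}, we have $\liminf_kE_k(\sigma)>0$ for every $y_d$ outside a proper closed subspace of $L_2(\O)$. The shape regularity constant of the meshes depends on $\sigma$.
\end{theorem}

\begin{proof}
Let $\sigma<0$. The number $\omega_T$ equals $\sqrt3$ for an equilateral triangle and tends to infinity as $T$ degenerates. Since $-(\sigma^2+3)/(2\sigma)\ge\sqrt3$, some triangle $T$ satisfies $\sigma^2+2\omega_T\sigma+3=0$. Apply Theorem~\ref{thm:uniform} with $\cT_0=\{T\}$.

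Let $\sigma>0$. Take the mesh of Lemma~\ref{lem:strip}, placed with a vertex at the origin. Scale it by $2^{-k}$ and restrict it to $\O=(0,1)\times(0,\ell_1+\ell_2)$. The vertical sides of $\O$ cut triangles along their axes of symmetry, so the resulting meshes are conforming, shape regular and quasi-uniform. Apply Lemma~\ref{lem:res} on an interior disc.
\end{proof}

\section{Concluding Remark}\label{sec:end}

On uniformly refined planar meshes, $L_2$ convergence of the DG optimality system is decided by one $2\times2$ matrix for each coarse triangle. On general quasi-uniform meshes with $h_k\approx 2^{-k}$, it can fail only on a set of penalties of dimension zero.

The rates proved here are lower than the $O(h^2)$ rate for large penalties \cite{Liu}, and we do not claim that they are sharp. We have not determined the exceptional set for uniformly refined tetrahedral meshes, and Theorem~\ref{thm:fail} does not cover $\sigma=0$. The multigrid analysis of \cite{Liu} rests on stability in the energy norm, so the design of fast solvers below the coercivity threshold also remains open.

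\appendix

\section{A Proof of Lemma \ref{lem:strip}}\label{app:strip}

The lattice is generated by $(1,0)$ and $(0,\ell_1+\ell_2)$. The half-turns about the midpoints of the slanted edges preserve the mesh and agree modulo $\Lambda$. We take one of these midpoints as the center of symmetry. Let $T_1,T_2$ be triangles of heights $\ell_1,\ell_2$ with a common base. An even or odd function in $V_\#$ is determined by its restriction to $T_1\cup T_2$, which is arbitrary.

The reflection in the common axis of $T_1$ and $T_2$ also preserves the mesh, and it commutes with the half-turn modulo $\Lambda$. Hence $V_\#$ splits into four $s_\sigma^\#$-orthogonal classes: even or odd, and symmetric or antisymmetric. Let $x$ be the signed distance from the axis and $t$ the distance from the base. On $T_i$, a symmetric function has the form $c_i+g_it/\ell_i$, and an antisymmetric one has the form $r_ix$.

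In each class, $\frac12s_\sigma^\#(\phi,\phi)$ is the sum of the contributions of $T_1$, $T_2$, their base, and one slanted edge of each. In the coordinates $(x,t)$, the right slanted edge of $T_i$ has midpoint $(\frac14,\frac{\ell_i}2)$, and its outer normal times its length is $(\ell_i,\frac12)$.

\emph{Even symmetric functions.} With $\delta=c_1-c_2$,
\[
\tfrac12s_\sigma^\#(\phi,\phi)=\sum_{i=1}^2\Big(\frac1{2\ell_i}+\frac\sigma3\Big)g_i^2+\delta\Big(\frac{g_1}{\ell_1}-\frac{g_2}{\ell_2}\Big)+\sigma\delta^2.
\]
Choose
\[
c_1=-c_2=\frac12,\qquad g_1=-\frac3{3+2\sigma\ell_1},\qquad g_2=\frac3{3+2\sigma\ell_2}.
\]
This function $\phi$ lies in the kernel of $s_\sigma^\#$ provided that
\begin{equation}\label{eq:curve}
F(\ell_1)+F(\ell_2)=2\sigma,\qquad\text{where }F(\ell)=\frac3{\ell(3+2\sigma\ell)}.
\end{equation}
For $H=\operatorname{diag}(0,1)$, the gradient of $Iq_H$ jumps only across horizontal edges, where $\{\phi\}=0$. Thus \eqref{eq:b} gives
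\[
b(H,\phi)=-\int_Y\phi\,dx=m(\ell_2)-m(\ell_1),\qquad m(\ell)=\ell\Big(\frac12-\frac1{3+2\sigma\ell}\Big).
\]
The function $m$ is strictly increasing, so $b(H,\phi)\ne0$ whenever $\ell_1\ne\ell_2$.

\emph{Odd symmetric functions.} For an odd function, the gradient is continuous across a slanted edge, and the jump is constant and equal to twice the midpoint value. Put $\mu_i=c_i+g_i/2$, $c_1=c+\nu$ and $c_2=c-\nu$. Then
\begin{align*}
\tfrac12s_\sigma^\#(\phi,\phi)&=\sum_{i=1}^2\Big(\frac{g_i^2}{2\ell_i}-\frac{2g_i\mu_i}{\ell_i}+4\sigma\mu_i^2\Big)+2\nu\Big(\frac{g_1}{\ell_1}-\frac{g_2}{\ell_2}\Big)+4\sigma\nu^2\\
&=\Big(\frac2{\ell_1}+\frac2{\ell_2}\Big)c^2+4\sigma(\mu_1^2+\mu_2^2+\nu^2)-\frac2{\ell_1}(\mu_1-\nu)^2-\frac2{\ell_2}(\mu_2+\nu)^2.
\end{align*}
For $\sigma>0$ this form is nondegenerate if and only if
\[
\Delta_1:=\sigma^2-\Big(\frac1{\ell_1}+\frac1{\ell_2}\Big)\sigma+\frac3{4\ell_1\ell_2}\ne0.
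\]

\emph{Odd antisymmetric functions.} Here
\[
\tfrac12s_\sigma^\#(\phi,\phi)=\sum_{i=1}^2\Big(\frac\sigma4-\frac{\ell_i}2\Big)r_i^2+\frac\sigma{12}(r_1-r_2)^2,
\]
which is nondegenerate if and only if
\[
\Delta_2:=\Big(\frac\sigma3-\frac{\ell_1}2\Big)\Big(\frac\sigma3-\frac{\ell_2}2\Big)-\frac{\sigma^2}{144}\ne0.
\]

\emph{Choice of the heights.} The function $F$ is a decreasing diffeomorphism of $(0,\infty)$. For large $\ell_2$, \eqref{eq:curve} therefore has a solution $\ell_1=\ell_*+O(\ell_2^{-2})$, where $F(\ell_*)=2\sigma$. Note that $\sigma\ell_*<\frac12$.

Let $\ell_2\to\infty$. Then $\Delta_1\to\sigma^2-\sigma/\ell_*<0$. If $\ell_*\ne2\sigma/3$, then $|\Delta_2|\to\infty$. If $\ell_*=2\sigma/3$, then $\Delta_2\to-\sigma^2/144$. Hence $\sigma$ is resonant for all sufficiently large $\ell_2$. \qed

\section{A Proof of Theorem \ref{thm:state}}\label{app:state}

Here $a_\sigma=s_\sigma$. We extend all forms sesquilinearly and fix $T_0\in\cT_0$.

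\emph{Step 1: bounded null solutions on $\cP_{T_0}$.} For $\xi\in\R^2$ outside the reciprocal lattice $\Lambda^*$, let $V_\xi$ be the six dimensional space of piecewise linear functions with $\phi(x+\lambda)=e^{i\xi\cdot\lambda}\phi(x)$ for all $\lambda\in\Lambda$. Restriction to two adjacent triangles identifies $V_\xi$ with $\mathbb C^6$. The form $s_\sigma^\#$ then becomes a Hermitian matrix that is continuous in $(\sigma,\xi)$.

The splitting $\phi=\phi'+\phi''$ and the identity \eqref{eq:split} remain valid, and give $V_\xi=V_\xi'\oplus V_\xi''$ with three dimensional summands. A piecewise constant function in $V'_\xi$ is constant, and one in $V_\xi''$ alternates in sign from triangle to triangle. In both cases it is $\Lambda$-periodic, hence zero. So $s_0^\#$ has three positive and three negative eigenvalues. Fix $\xi_0\notin\Lambda^*$, and choose $\sigma_*>0$ so that this remains true at $\xi_0$ for $0<\sigma<\sigma_*$.

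Fix such a $\sigma$. Let $z_\xi\in V_\xi''$ be the function equal to $1$ on $T_0$. Then $\nabla z_\xi\to0$ as $\xi\to0$. For $\phi=\phi'+\alpha z_\xi$ with $\phi'\in V'_\xi$, the mean jump has modulus $2|\alpha|$ on each of the three edges of a cell. Hence
\[
s_\sigma^\#(\phi,\phi)\ge\|\nabla\phi'\|^2_{L_2(Y)}+|\alpha|^2\big(12\sigma-\|\nabla z_\xi\|^2_{L_2(Y)}\big).
\]
For small $\xi\ne0$ there are thus at least four positive eigenvalues. Since $\R^2\setminus\Lambda^*$ is connected, $s_\sigma^\#$ has a null vector $\phi\ne0$ for some $\xi\notin\Lambda^*$. As in \eqref{eq:per}, $s_\sigma(\phi,\theta)=0$ for all test functions $\theta$. The function $\phi$ has a nonzero jump, because $s_\sigma^\#$ is positive definite on the continuous functions in $V_\xi$.

\emph{Step 2: cutting off.} Let $\psi$ be smooth, supported in the interior of $T_0$, and equal to $1$ on a disc. With $\hat x$ as in Lemma~\ref{lem:res}, put $v_k(x)=\psi(x_T)\phi(\hat x)$ for $x\in T\in\cT_k$. If $z$ is supported in one triangle and $|z|\le1$, then $s_\sigma(v_k,z)=O(h)$. For large $k$, and with constants depending on $\sigma$, it follows that
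\begin{equation}\label{eq:quasi}
\|A_\sigma v_k\|\lesssim h^{-1},\qquad j(v_k,v_k)\gtrsim h^{-2}.
\end{equation}

\emph{Step 3: density of the singular penalties.} Let $W$ be the $s_0$-orthogonal complement of $V_k^c$ in $V_k$, so that $V_k=V_k^c\oplus W$. We first show that
\begin{equation}\label{eq:W}
\|z\|\lesssim h\,j(z,z)^{1/2}\qquad\forall z\in W.
\end{equation}
Write $z=z_c+z_\perp\in V_k^c\oplus V_k^\perp$, and apply Lemma~\ref{lem:ritz} to $v=L^{-1}z_c$. Then
\[
0=s_0(Rv,z)=\|z_c\|^2-(\rho,z_\perp),\qquad\|\rho\|\lesssim\|z_c\|.
\]
So $\|z_c\|\lesssim\|z_\perp\|$, and \eqref{eq:W} follows from \eqref{eq:oswald}.

Choose a $j$-orthonormal basis $\varphi_i$ of $W$ with $s_\sigma(\varphi_i,\varphi_l)=(\sigma-\sigma_i)\delta_{il}$. The finitely many numbers $\sigma_i$ are exactly the penalties for which $A_{k,\sigma}$ is singular. Write $v_k=v_c+\sum_i\alpha_i\varphi_i$ with $v_c\in V_k^c$, and let $z=\sum_i\operatorname{sign}(\sigma-\sigma_i)\alpha_i\varphi_i$. By \eqref{eq:quasi} and \eqref{eq:W},
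\[
\min_i|\sigma-\sigma_i|\;j(v_k,v_k)\le s_\sigma(v_k,z)\le\|A_\sigma v_k\|\,\|z\|\lesssim j(v_k,v_k)^{1/2}.
\]
Hence $\min_i|\sigma-\sigma_i|\lesssim h_k$. The countable set $\mathcal Z$ of penalties that are singular on some level is therefore dense in $(0,\sigma_*)$.

\emph{Step 4: conclusion.} For $m\ge1$, let $O_m$ be the set of $\sigma\in(0,\sigma_*)$ for which some $A_{k,\sigma}$ has an eigenvalue of modulus less than $1/m$. This set is open, and it is dense by Step~3. On the residual set $\bigcap_mO_m\setminus\mathcal Z$, all $A_{k,\sigma}$ are invertible and $\sup_k\|A_{k,\sigma}^{-1}Q\|=\infty$. The uniform boundedness principle provides $f$. \qed

\end{document}
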